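\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ket}[1]{\vert #1\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Simple Proof of Logarithmic Worst-Case Regret\\
in Quantum Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum access to the environment makes logarithmic worst-case regret possible
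in reinforcement learning (RL). The main theorem of \citet{zhong} establishes
this for linear mixture Markov decision processes (MDPs) of dimension $d$ and
horizon $H$: over $T$ episodes, the regret is of order
$d^{5/2}H^{9/2}\log^{3/2}T$ times a logarithmic confidence factor. We give a
simpler algorithm and proof, which yield the stronger rate $d^{5/2}H^4\log T$ in
the same model. To each candidate MDP we attach one vector per step. These
vectors are orthogonal to the true parameters, and their inner products with the
candidate's parameters add up to the error in its predicted value. As a result,
the confidence sets can be ellipsoids with a fixed center and a fixed radius.
There is no regression and no separate estimation of features, and the only
external result used is scalar quantum mean estimation. We also include a short
proof of the tabular bound of \citet{zhong}.
\end{abstract}

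\section{Introduction}

An agent in reinforcement learning (RL) has to learn about its environment while
it is being scored on its actions. The price of this exploration is the
\emph{regret}, the total value lost against an optimal policy over $T$ episodes.

In a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$,
classical algorithms have regret of order $\sqrt T$, and this cannot be improved
in the worst case \citep{jaksch,azar}. The same holds for linear mixture MDPs,
where a feature dimension $d$ takes the place of $S$ and $A$ \citep{ayoub,zhou}.

Quantum algorithms estimate a mean with quadratically fewer queries than
classical ones. \citet{wan} turned this into logarithmic regret for bandits, and
\citet{zhong} did so for MDPs. After a tabular warmup, the latter paper proves
its main theorem: in linear mixture MDPs, a quantum agent can achieve
\begin{equation}\label{eq:source}
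\Reg(T)=\cO\Big(d^{5/2}H^{9/2}\,\ell^{3/2}\log\frac{dH\ell}{\delta}\Big),
\qquad \ell=\log\Big(1+\frac{T^3}{d}\Big),
\end{equation}
with probability at least $1-\delta$. (As usual, $\log(dH\ell/\delta)$ is read as
being at least $1$.) The proof analyzes a weighted ridge regression whose
covariates, responses and weights all come from quantum estimates. This leads to
the question we address:
\begin{center}
\emph{Can logarithmic regret in linear mixture MDPs be proved without regression?}
\end{center}

\paragraph{Contributions.} We show that it can.
\begin{itemize}
\item For tabular MDPs, we recover the bound of \citet{zhong} by a shorter
analysis of essentially their algorithm (Theorem~\ref{thm:tabular}). The rest of
the paper is independent of this warmup.
\item For linear mixture MDPs, we prove regret
$\cO(d^{5/2}H^4\log(2T)\cdot\iota)$, where $\iota$ is a logarithmic confidence
factor (Theorem~\ref{thm:main}). We obtain \eqref{eq:source} for all $d,H,T$ and
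$\delta$, with the same assumptions and the same accounting of episodes.
\end{itemize}
The statement we reprove is that the regret \eqref{eq:source} is attainable. The
algorithm is simplified along with its analysis, and we make no new claim about
the original algorithm, Quantum UCRL-VTR.

\paragraph{Challenges and Technical Overview.} Three difficulties account for
the length of the original proof.
\begin{itemize}
\item Quantum estimation returns only averages over trajectories, so the
covariates of the regression are unknown, as are its responses.
\item Estimation errors accumulate in the regression. The confidence radius has
to be derived, and it grows from phase to phase.
\item The accuracy required of a feature estimate depends on that estimate.
\end{itemize}
We avoid them as follows.
\begin{itemize}
\item Transition probabilities sum to one, which lets us absorb the response into
the covariate. This leaves a single \emph{residual vector} per step, and it is
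orthogonal to the true parameter (Lemma~\ref{lem:residual}).
\item After scaling, each estimate gives a constraint $(x^\top\theta_h^*)^2\le1$
on the true parameter. We \emph{average} these constraints. The true parameter
satisfies every such average, so the radius stays equal to $1$.
\item We double the precision until the optimistic model is refuted. A model that
survives at precision $1/n$ has a policy that loses $\cO(1/n)$ per episode, and
the next test lasts $\cO(n)$ episodes, up to factors in $d,H,\iota$. These two
quantities cancel.
\end{itemize}

\section{Preliminaries}

\paragraph{Episodic Markov Decision Processes.} We work in the setting of
\citet{zhong}. An MDP has state space $\cS$, action space $\cA$, horizon $H$,
unknown transition kernels $\cP_h(\cdot\mid s,a)$, known rewards
$R_h(s,a)\in[0,1]$ and a fixed initial state $s_1$. As the oracles below require,
$\cS$ and $\cA$ are finite, though they may be arbitrarily large. We write
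$\EE_\pi$ for the expectation over the trajectory $(s_1,a_1,\dots,s_{H+1})$ of a
policy $\pi$ in the \emph{true} MDP, and
\[
V_1^\pi(s_1)=\EE_\pi\Big[\sum_{h=1}^HR_h(s_h,a_h)\Big],\qquad
(\PP_hV)(s,a)=\sum_{s'}\cP_h(s'\mid s,a)V(s').
\]
The optimal values satisfy $V_{H+1}^*=0$ and
$V_h^*(s)=\max_a(R_h+\PP_hV_{h+1}^*)(s,a)$. If episode $t$ uses policy $\pi^t$,
then
\[
\Reg(T)=\sum_{t=1}^T\big[V_1^*(s_1)-V_1^{\pi^t}(s_1)\big].
\]
The agent knows $T$ and the failure probability $\delta\in(0,1)$. Logarithms are
natural unless a base is shown, and $\|u\|_\Lambda^2=u^\top\Lambda u$.

\paragraph{Linear Function Approximation.} The main theorem concerns the
following class \citep{ayoub}.

\begin{definition}[Linear Mixture MDP]\label{def:mixture}
There are a known map $\psi\colon\cS\times\cA\times\cS\to\RR^d$ and unknown
vectors $\theta_1^*,\dots,\theta_H^*$ with $\|\theta_h^*\|_2\le1$ such that
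$\cP_h(s'\mid s,a)=\psi(s,a,s')^\top\theta_h^*$. Moreover, the vector
\[
\phi_V(s,a)=\sum_{s'}\psi(s,a,s')V(s')
\]
has Euclidean norm at most $1$ for all $(s,a)$ and all $V\colon\cS\to[0,1]$.
\end{definition}

\section{Quantum Reinforcement Learning}

\subsection{Quantum Computing}

A \emph{probability oracle} for a distribution $p$ on a finite set $\Omega$ is a
unitary $U$ with $U\ket0=\sum_\omega\sqrt{p(\omega)}\ket\omega\ket{g_\omega}$,
where the $\ket{g_\omega}$ are arbitrary unit vectors. A \emph{query} is one use
of $U$ or $U^\dagger$.\footnote{Controlled queries need not be assumed. Let $C$
add $\omega$ bitwise to a fresh register. Then $U^\dagger CU$ is a self-inverse
probability oracle for $p$, with its outcome in the fresh register, and it can be
controlled by controlling $C$ alone. This costs a factor of two.} Like
\citet{zhong}, we count only queries, and treat the evaluation of known functions
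as exact and free. We quote two general estimation results. The first is used
only for tabular MDPs, and the second only for linear mixture MDPs.

\begin{lemma}[Distribution estimation; {\citealp[Theorem~5]{apeldoorn}}]
\label{lem:amplitude}
There is an absolute constant $c_1\ge1$ such that, for every integer $m\ge1$ and
every $\eta\in(0,1)$, an algorithm making at most $m$ queries returns a
distribution $\hat p$ with
$\|\hat p-p\|_1\le c_1|\Omega|\log(2|\Omega|/\eta)/m$ with probability at least
$1-\eta$.
\end{lemma}

Here we have stated the error in $\ell_1$ and replaced the output by a nearest
distribution, which at most doubles the error.

\begin{lemma}[Scalar mean estimation; {\citealp[Theorem~1.1]{kothari}}]
\label{lem:mean}
There is an absolute integer $c_2\ge1$ such that, for every known function
$Y\colon\Omega\to\RR$, every integer $m\ge1$ and every $\eta\in(0,1)$, an
algorithm making at most $c_2m\log(2/\eta)$ queries returns $\hat y$ with
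$|\hat y-\EE Y|\le\sqrt{\mathrm{Var}(Y)}/m$ with probability at least $1-\eta$.
The algorithm does not need to know $\mathrm{Var}(Y)$.
\end{lemma}

\subsection{Quantum-Accessible Environments}

The environment and a policy $\pi$ are accessed through the unitaries
\[
\bar\cP_h\colon\ket{s,a}\ket0\mapsto
\ket{s,a}\sum_{s'}\sqrt{\cP_h(s'\mid s,a)}\ket{s'},\qquad
\Pi_h\colon\ket s\ket0\mapsto\ket s\sum_a\sqrt{\pi_h(a\mid s)}\ket a
\]
and their inverses. Start from $\ket{s_1}$ and apply
$\Pi_1,\bar\cP_1,\dots,\Pi_H,\bar\cP_H$, each writing to a new register. The
resulting unitary $U_\pi$ is a probability oracle for the trajectory of $\pi$.

\subsection{Quantum Exploration Problem}\label{sec:access}

An episode allows one call to the oracles of each step. Thus a query to $U_\pi$
or $U_\pi^\dagger$ is one episode of $\pi$, and it is charged
$V_1^*(s_1)-V_1^\pi(s_1)$. This is how \citet[Appendices C and E]{zhong} count
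episodes for linear mixture MDPs, and it is the only access used in
Theorem~\ref{thm:main}.

For tabular MDPs, they let an episode follow $\pi$ up to step $h$ and measure
$(s_h,a_h)$. This \emph{visit} is counted as one query to the probability oracle
for $\cP_h(\cdot\mid s_h,a_h)$ \citep[Appendix C.1]{zhong}. Their pseudocode
stores the outputs of these queries, but Lemma~\ref{lem:amplitude} requires
queries applied in sequence to the estimator's own workspace. We therefore make
explicit the convention that their argument needs: the query may act on a
register that the agent keeps between visits. Only Theorem~\ref{thm:tabular} uses
this convention.

\section{Warmup: Results for Tabular MDPs}

Let $S=|\cS|$ and $A=|\cA|$. Algorithm~\ref{alg:tabular} is Quantum UCRL of
\citet{zhong}, written in the convention above. In this section,
$\eta=\delta/(2SAH\log_2(2T))$ and $L=\log(2S/\eta)$.

\paragraph{Lazy updating via doubling trick.} For each triple $(h,s,a)$ we run
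Lemma~\ref{lem:amplitude} with budgets $m=1,2,4,\dots$ in turn. The run with
budget $m$ occupies exactly $m$ visits and is paused between them. Let $n_h(s,a)$
count the visits so far, and let $\hat\cP_h(\cdot\mid s,a)$ be the latest output,
initially uniform.

\paragraph{Optimistic planning.} Define $\hat\PP_h$ from $\hat\cP_h$ as $\PP_h$
is defined from $\cP_h$. Starting from $V_{H+1}=0$, set
\begin{equation}\label{eq:vi}
b_h=H\min\Big\{2,\frac{4c_1SL}{n_h+1}\Big\},\quad
Q_h=\min\{H,\,R_h+\hat\PP_hV_{h+1}+b_h\},\quad V_h(s)=\max_aQ_h(s,a).
\end{equation}

\begin{algorithm}[ht]
\caption{Quantum UCRL}\label{alg:tabular}
\begin{algorithmic}[1]
\FOR{phase $k=1,\dots,\lceil T/H\rceil$}
\STATE Compute \eqref{eq:vi}. Denote the bonuses by $b_h^k$ and the greedy policy
by $\pi^k$.
\FOR{$h=1,\dots,H$}
\STATE In a new episode of $\pi^k$, measure the pair $(s_h^k,a_h^k)$ at step $h$.
\STATE Advance the estimator of $(h,s_h^k,a_h^k)$ by one query.
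\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tabular}
Let $T\ge2$. With probability at least $1-\delta$, Algorithm~\ref{alg:tabular} has
\[
\Reg(T)=\cO\big(S^2AH^3\log(T)\log(2S^2AH\log(T)/\delta)\big).
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:tabular}.
\end{proof}

\section{Results for Linear Mixture MDPs}\label{sec:linear}

We turn to the main theorem. Each phase of Algorithm~\ref{alg:main} selects an
optimistic model and tests it by playing its own optimal policy. We describe the
test, its implementation and the selection in turn.

\paragraph{Residual vectors.} Let $\Theta$ be the set of $u\in\RR^d$ such that
$\|u\|_2\le1$ and $\psi(s,a,\cdot)^\top u$ is a probability distribution for every
$(s,a)$. This set is known and compact, and it contains every $\theta_h^*$. Each
$\theta=(\theta_1,\dots,\theta_H)\in\Theta^H$ defines an MDP. Let
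$V_h^\theta\colon\cS\to[0,H]$ be its optimal value functions and $\pi^\theta$ a
deterministic greedy policy. Then $V_{H+1}^\theta=0$ and, for every $s$,
\begin{equation}\label{eq:bellman}
V_h^\theta(s)=R_h(s,a)+\phi_{V_{h+1}^\theta}(s,a)^\top\theta_h
\qquad\text{at }a=\pi_h^\theta(s).
\end{equation}
Write $\mathbf 1$ for the constant function $1$ on $\cS$. We define a known
function of the trajectory, and its mean, by
\[
X_h^\theta=\phi_{V_{h+1}^\theta}(s_h,a_h)
-V_{h+1}^\theta(s_{h+1})\,\phi_{\mathbf 1}(s_h,a_h),\qquad
\mu_h^\theta=\EE_{\pi^\theta}[X_h^\theta]\in\RR^d.
\]
Definition~\ref{def:mixture} gives $\|X_h^\theta\|_2\le2H$.

\begin{lemma}[Residual Vectors]\label{lem:residual}
For every $\theta\in\Theta^H$,
\[
(\mu_h^\theta)^\top\theta_h^*=0\quad\text{for all }h,\qquad\qquad
\sum_{h=1}^H(\mu_h^\theta)^\top\theta_h=V_1^\theta(s_1)-V_1^{\pi^\theta}(s_1).
\]
\end{lemma}

\begin{proof}
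Every $u\in\Theta$ has $\phi_{\mathbf 1}(s,a)^\top u=1$, so
\[
(X_h^\theta)^\top u=\phi_{V_{h+1}^\theta}(s_h,a_h)^\top u-V_{h+1}^\theta(s_{h+1}).
\]
For $u=\theta_h^*$, the first term is the conditional expectation of
$V_{h+1}^\theta(s_{h+1})$ given $(s_h,a_h)$, so the difference has mean zero. For
$u=\theta_h$, the difference equals
$V_h^\theta(s_h)-V_{h+1}^\theta(s_{h+1})-R_h(s_h,a_h)$ by \eqref{eq:bellman}. Sum
over $h$ and take expectations.
\end{proof}

\paragraph{Residual estimation.} From here on, set
\begin{equation}\label{eq:parameters}
K=1+2dH\log T,\qquad \eta=\frac{\delta}{dHK\log_2(2T)},\qquad
\iota=\lceil\log(2/\eta)\rceil,\qquad N=2c_2dH^2\iota.
\end{equation}
For a positive integer $n$, \emph{round $n$} is the following procedure. Apply
Lemma~\ref{lem:mean}, with oracle $U_{\pi^\theta}$ and $m=2Hn$, to each of the
$dH$ coordinates of $X_1^\theta,\dots,X_H^\theta$. This takes at most $nN$
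episodes; add idle episodes of $\pi^\theta$ so that it takes exactly $nN$. For
each $h$, project the vector of $d$ estimates onto the Euclidean ball of radius
$2H$, call the result $\hat\mu_h$, and return $x_h=n\hat\mu_h$.

\paragraph{Optimistic planning.} The confidence set for step $h$ is
$\{u\in\Theta:\|u\|_{\Lambda_h}\le1\}$, where $\Lambda_h$ is positive definite.
Line~\ref{line:plan} maximizes the continuous function
$\theta\mapsto V_1^\theta(s_1)$ over the product of these compact sets. If the
product is empty, the agent plays an arbitrary policy until the end. We will see
that this happens only if some estimate has failed.

\begin{algorithm}[ht]
\caption{Quantum Residual Elimination (halted after $T$ episodes)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\Lambda_h\leftarrow I_d$ for $h=1,\dots,H$.
\FOR{phase $k=1,2,\dots$}
\STATE $\theta\leftarrow\argmax\{V_1^\theta(s_1):\theta\in\Theta^H,\
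\|\theta_h\|_{\Lambda_h}\le1\text{ for all }h\}$.\label{line:plan}
\FOR{$n=1,2,4,\dots$}
\STATE Play round $n$ with policy $\pi^\theta$ to obtain $x_1,\dots,x_H$.
\IF{$x_h^\top\theta_h>3\sqrt d$ for some $h$}
\STATE For one such $h$, set
$\Lambda_h\leftarrow(d\Lambda_h+x_hx_h^\top)/(d+1)$, and end the phase.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In every linear mixture MDP, with probability at least $1-\delta$,
Algorithm~\ref{alg:main} has
\[
\Reg(T)\le16\sqrt d\,HNK=\cO\big(d^{5/2}H^4\log(2T)\cdot\iota\big),
\]
where $\iota=\cO(\log(2dH\log(2T)/\delta))$. In particular, its regret satisfies
\eqref{eq:source}.
\end{theorem}

\begin{proof}
The argument has three steps, carried out in Appendix~\ref{app:linear}. Each
update multiplies $\det\Lambda_h$ by more than $e$, so there are at most $K$
phases (Lemma~\ref{lem:phases}). Orthogonality keeps $\theta_h^*$ in its
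confidence set (Lemma~\ref{lem:optimism}). Finally, a phase whose last round is
$n$ has fewer than $2nN$ episodes, and each of them loses at most $8\sqrt d\,H/n$
(Appendix~\ref{app:regret}).
\end{proof}

\begin{remark}
The bound $16\sqrt d\,HNK$ holds for any implementation of round $n$ that lasts
$nN$ episodes, with $N\ge2H$, and estimates all the $\mu_h^\theta$ to Euclidean
error $1/n$ with failure probability at most $dH\eta$. The multivariate estimator
of \citet{cornelissen}, in the form quoted by \citet{zhong}, allows
$N=\cO(\sqrt d\,H^2\iota)$. With their subroutine, the same proof therefore gives
$\cO(d^2H^4\log(2T)\cdot\iota)$. Theorem~\ref{thm:main} does not use it.
\end{remark}

\section{Related Works}

Our argument has classical antecedents. Testing a model on its own value function
is the idea behind value-targeted regression \citep{ayoub}. The closest algorithm
is OLIVE \citep{jiang}, together with its model-based version \citep{sun}. OLIVE
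selects an optimistic hypothesis, estimates its average Bellman error, and
eliminates hypotheses when that error is large. Its iterations are counted by an
ellipsoid argument based on \citet{todd}, which also has a threshold of order
$\sqrt d$. \citet{du} express the Bellman error of a linear mixture MDP as a
bilinear form, and Lemma~\ref{lem:residual} is a homogeneous version of that
identity. The averaging update and its determinant calculation are standard in
optimal design and ellipsoidal rounding \citep{wynn,khachiyan}. The exponential
moment bound in Appendix~\ref{app:tabular} is also standard; see, e.g.,
\citet{dann}. Our contribution is to combine these ideas into a short proof of
the quantum regret bound.

On the quantum side, two lines of work are relevant.
\begin{itemize}
\item Quantum bandits: the cancellation between the length of a phase and the
suboptimality of its action is due to \citet{wan}. \citet{hu} use the estimator
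of \citet{kothari} in that framework. \citet{liua,liub} give algorithms based on
experimental design, as well as lower bounds. These problems have no unknown
transitions.
\item Quantum MDPs: \citet{ganguly} obtain logarithmic tabular regret with a
different oracle. \citet{ambainis} question how regret should be charged to
coherent and inverse queries, and study a model with separate generative phases.
We keep the accounting of \citet{zhong}.
\end{itemize}

\paragraph{Comparison with \citet{zhong}.} Theirs is the only earlier proof of
\eqref{eq:source} that we know.
\begin{itemize}
\item We retain their optimistic planning, their division into phases, the
doubling of precision within a phase, and the determinant as a potential.
\item We dispense with the ridge estimator and its confidence radius, the
self-referential accuracy condition for features, the separate regret bounds for
feature and target estimation, the imported value decomposition lemma, and
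multivariate quantum mean estimation.
\item In the tabular proof, one exponential moment bound replaces the
concentration of all visit counts, the sets of frequently visited pairs, and the
summation lemma imported from \citet{zanette}.
\end{itemize}

\section{Conclusion}

Logarithmic regret for linear mixture MDPs follows from scalar quantum mean
estimation, two inner-product identities and a determinant count. We close with
two questions.

\paragraph{Tighter regret bounds.} For quantum linear bandits with classically
chosen actions, the optimal polynomial dependence on dimension is $d^{3/2}$
\citep{liub}. We do not know the optimal dependence on $d$ and $H$ for linear
mixture MDPs.

\paragraph{Efficient planning.} Like the planning step of \citet{zhong},
Line~\ref{line:plan} optimizes jointly over all steps, and we do not bound its
running time. It would be useful to have an equally short analysis of a
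computationally efficient algorithm.

\appendix

\section{Proofs for Tabular MDPs}\label{app:tabular}

\begin{proof}[Proof of Theorem~\ref{thm:tabular}]
Here $\eta$ and $L$ are as in Section~4. Regret only increases if we complete the
last phase, so we do. Each triple finishes at most $\log_2(2T)$ runs of
Lemma~\ref{lem:amplitude}, and pausing a run does not change its circuit. Hence
all finished runs are accurate with probability at least $1-\delta/2$. After
$n\ge1$ visits, the latest finished run has budget at least $(n+1)/4$. On this
event, therefore,
\[
H\,\|\hat\cP_h(\cdot\mid s,a)-\cP_h(\cdot\mid s,a)\|_1\le b_h(s,a)
\]
at all times; for an unvisited triple this holds because $b_h(s,a)=2H$. Since
$0\le V_{h+1}\le H$, the functions in \eqref{eq:vi} satisfy
\[
\min\{H,\,R_h+\PP_hV_{h+1}\}\le Q_h\le R_h+\PP_hV_{h+1}+2b_h.
\]
The left inequality gives $V_h\ge V_h^*$ by backward induction. The right one,
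summed along a trajectory of the greedy policy $\pi^k$, gives
$V_1(s_1)-V_1^{\pi^k}(s_1)\le2\sum_h\EE_{\pi^k}[b_h^k(s_h,a_h)]$.

For episode $t=(k-1)H+h$, put $Y_t=b_h^k(s_h^k,a_h^k)/(2H)\in[0,1]$. Its
conditional mean given the earlier episodes is
$y_t=\EE_{\pi^k}[b_h^k(s_h,a_h)]/(2H)$. Each phase has $H$ episodes, so on the
event above $\Reg(T)\le4H^2\sum_ty_t$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-Y_t}$ is at most
$e^{-y_t/2}$. Thus $\EE\exp(\sum_t(y_t/2-Y_t))\le1$. By Markov's inequality, with
probability at least $1-\delta/2$,
\[
\sum_ty_t\le2\sum_tY_t+2\log(2/\delta).
\]
A triple is visited at most once per phase, so its $j$-th visit has
$Y_t\le2c_1SL/j$. Summing over $j\le T$ and the $SAH$ triples gives
$\sum_tY_t\le2c_1S^2AHL\log(eT)$. As $\log(2/\delta)\le L$, we conclude that
$\Reg(T)=\cO(S^2AH^3L\log T)$ with probability at least $1-\delta$.
\end{proof}

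\section{Proofs for Linear Mixture MDPs}\label{app:linear}

Throughout, $K,\eta,\iota$ and $N$ are as in \eqref{eq:parameters}.

\subsection{Total Number of Phases}

\begin{lemma}[Phase Number]\label{lem:phases}
Every run of Algorithm~\ref{alg:main} has at most $K=1+2dH\log T$ phases, whether
or not its estimates are accurate.
\end{lemma}

\begin{proof}
Suppose that $\Lambda=\Lambda_h$ is replaced by
$\Lambda'=(d\Lambda+xx^\top)/(d+1)$, where $x=x_h$. Then
$x^\top\theta_h>3\sqrt d$ and $\|\theta_h\|_\Lambda\le1$, so
$\|x\|_{\Lambda^{-1}}^2>9d$ by the Cauchy--Schwarz inequality. Hence
\[
\frac{\det\Lambda'}{\det\Lambda}
=\Big(\frac d{d+1}\Big)^d\Big(1+\frac{\|x\|_{\Lambda^{-1}}^2}{d}\Big)
>\frac{10}{e}>e.
\]
A completed round $n$ fits within $T$ episodes, so $\|x\|_2\le2Hn\le nN\le T$.
The matrix $\Lambda_h$ is a convex combination of $I_d$ and such matrices
$xx^\top$. Therefore $\Lambda_h\preceq T^2I_d$ and $\det\Lambda_h\le T^{2d}$. The
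determinant starts at $1$, so each $\Lambda_h$ is updated at most $2d\log T$
times. Every phase except possibly the last ends with an update.
\end{proof}

\subsection{Optimism}

\begin{lemma}[Optimism]\label{lem:optimism}
With probability at least $1-\delta$, every completed round $n$ satisfies
\begin{equation}\label{eq:accuracy}
\|x_h-n\mu_h^\theta\|_2\le1\qquad\text{for all }h,
\end{equation}
and every phase selects a model $\theta$ with $V_1^\theta(s_1)\ge V_1^*(s_1)$.
\end{lemma}

\begin{proof}
There are at most $K$ phases. In each, only the rounds with $n\le T$ can be
completed, and there are at most $\log_2(2T)$ of these. A round makes $dH$ calls
to Lemma~\ref{lem:mean}, each failing with probability at most $\eta$ given the
past. By the choice of $\eta$, with probability at least $1-\delta$ no call in a
completed round fails. Projection onto a ball containing $\mu_h^\theta$ does not
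increase the error, so in that case
\[
\|\hat\mu_h-\mu_h^\theta\|_2^2
\le\sum_{i=1}^d\frac{\mathrm{Var}\big((X_h^\theta)_i\big)}{(2Hn)^2}
\le\frac{\EE_{\pi^\theta}\|X_h^\theta\|_2^2}{(2Hn)^2}\le\frac1{n^2}.
\]
This is \eqref{eq:accuracy}. Combined with the first identity of
Lemma~\ref{lem:residual}, it gives
\[
|x_h^\top\theta_h^*|=|(x_h-n\mu_h^\theta)^\top\theta_h^*|\le1.
\]
Initially $\|\theta_h^*\|_{\Lambda_h}^2\le1$, and an update replaces this number
by a convex combination of itself and $(x_h^\top\theta_h^*)^2\le1$. Hence the true
parameter $\theta^*$ is always feasible in Line~\ref{line:plan}, and
$V_1^\theta(s_1)\ge V_1^{\theta^*}(s_1)=V_1^*(s_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:regret}

\begin{proof}
Work on the event of Lemma~\ref{lem:optimism}. Fix a phase with model $\theta$,
and let $\Delta=V_1^*(s_1)-V_1^{\pi^\theta}(s_1)$ be the regret of each of its
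episodes. Optimism and the second identity of Lemma~\ref{lem:residual} give
$\Delta\le\sum_h(\mu_h^\theta)^\top\theta_h$.

Let $n$ be the last round begun in this phase, completed or not. We claim that
$n\Delta\le8\sqrt d\,H$. If $n=1$, this follows from $\Delta\le H$. Otherwise,
round $n/2$ was completed without an update. Its outputs satisfy
$x_h^\top\theta_h\le3\sqrt d$ for all $h$, so \eqref{eq:accuracy} and
$\|\theta_h\|_2\le1$ give
\[
\frac n2\,\Delta\le\sum_{h=1}^H\Big(\frac n2\,\mu_h^\theta\Big)^{\!\top}\theta_h
\le\sum_{h=1}^H\big(x_h^\top\theta_h+1\big)\le4\sqrt d\,H,
\]
as claimed. The phase has at most $(1+2+4+\dots+n)N<2nN$ episodes, so its regret
is at most $16\sqrt d\,HN$. By Lemma~\ref{lem:phases},
\[
\Reg(T)\le16\sqrt d\,HNK=32c_2\,d^{3/2}H^3\,(1+2dH\log T)\,\iota.
\]

It remains to deduce \eqref{eq:source}. If $T\ge d$, then
$\ell\ge\log(1+T^2)\ge\log(2T)$, and the bound just proved implies it. If $T<d$,
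then $\ell\ge\log(1+1/d)\ge1/(2d)$, and the trivial bound
$\Reg(T)\le HT\le dH\le3d^{5/2}H\ell^{3/2}$ suffices.
\end{proof}

\end{document}
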